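# Rademacher Observations, Rejection, and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock, Patrini and Friedman showed that the logistic loss of a linear classifier is controlled, uniformly over classifiers, by its exponential loss on a random set of Rademacher observations (rados). We give a short, self-contained proof of their theorem that uses neither symmetrization nor any tail bound other than Markov's inequality. Each classifier is allowed to reject each sampled rado once. The resulting likelihood ratio controls the classifier's sampling error, and the expected supremum of these ratios is at most the number of cells in a hyperplane arrangement. The argument also gives explicit constants and removes a norm-dependent term from the bound.

## 1 Introduction

Our subject is one question about learning from aggregated data:

> *Why does a random set of rados certify the logistic loss of all linear classifiers at once?*

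A rado is a sum of label-signed observations over a subset of the examples. Nock, Patrini and Friedman [7] observed that the logistic loss over $m$ examples is an increasing function of an exponential loss over all $2^m$ rados. Their main theorem [7, Theorem 3] bounds the price of keeping only $n$ random rados. It underlies their boosting guarantee and its regularized extension [6]. The classifier is fitted to the sampled rados, so the bound has to hold *uniformly*, and that is where the work lies.

The proof in [7] follows Vapnik and Chervonenkis [10]. It combines a symmetrization lemma, a growth function estimate, a union bound and the bounded differences inequality. Since the losses are real-valued, this route also needs a reduction from functions to sets. The most economical version of it that we know, used for instance by Portier [8], writes functions as integrals of indicators, introduces a ghost sample by Jensen's inequality, swaps the two samples at random, and applies a sub-Gaussian maximal inequality to the patterns on $2n$ points. Catoni's PAC-Bayesian alternative [1] also compares the sample with a shadow sample.

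The two usual shortcuts lose part of the theorem. If $B$ is the product of the norm bounds on classifiers and rados, contraction gives $B$ where the theorem has $\sqrt{B}$, and a Euclidean net adds a term $d\log B$ under the square root.

Our contribution is a proof that replaces symmetrization and concentration by an exact computation. To each classifier we attach a sampler that draws a rado and, with probability proportional to its loss, redraws it once. The sampling error appears in the likelihood ratio of this sampler. When all classifiers share the same random draws, they produce few distinct outputs, and this bounds all the ratios simultaneously.

The counting principle is borrowed. Chardon, Pathak and Zhivotovskiy [2, Theorem 4.1 and Proposition 2.1] bound the Shtarkov sum [9] of logistic regression by the number of cells of a random arrangement, and then apply Markov's inequality. Theirs is the closest argument to ours. The underlying coupling inequality appears in [5], and our likelihood ratios are the wealth products of betting methods [4, 11]. What we add is the sampler, which makes this principle yield a uniform deviation bound. No cited result is used without proof.

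In §2 we state the theorem, and in §3 we present the sampler and its two lemmas. We conclude in §4. All proofs are in the Appendix (§5).

## 2 Rados and the sampling theorem

We use the setting of [7]. Write $[n]=\{1,\dots,n\}$ and $\Sigma_m=\{-1,1\}^m$. The examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[m]$, are fixed and omitted from the notation. Classifiers $\theta$ range over a nonempty set $\Theta\subseteq\mathbb R^d$.

**Definition 1** ([7]). The rado with signature $\sigma\in\Sigma_m$ is
$$\pi_\sigma=\frac12\sum_i(\sigma_i+y_i)x_i=\sum_{i:\,\sigma_i=y_i}y_ix_i .$$

For a set or tuple $\mathcal U$ of signatures, counted with repetitions, the logistic loss and the two *rado-risks* are
$$F_{\log}(\theta)=\frac1m\sum_i\log\left(1+e^{-y_i\theta^\top x_i}\right),$$
$$F^r_{\exp}(\theta,\mathcal U)=\frac1{|\mathcal U|}\sum_{\sigma\in\mathcal U}e^{-\theta^\top\pi_\sigma},\qquad
F^r_{\log}(\theta,\mathcal U)=\log2+\frac1m\log F^r_{\exp}(\theta,\mathcal U).$$

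**Lemma 2** ([7]). *For every $\theta$, $F_{\log}(\theta)=F^r_{\log}(\theta,\Sigma_m)$.*

(Proof: Appendix, Subsection 5.1.) Now fix a nonempty $\Sigma_r\subseteq\Sigma_m$, and let $\mathcal U=(\sigma_1,\dots,\sigma_n)$ consist of independent uniform draws from $\Sigma_r$. Put
$$\ell=\sup_{\theta'\in\Theta}\max_{\sigma\in\Sigma_r}e^{-\theta'^\top\pi_\sigma},\qquad
\varrho=\frac{\ell}{F^r_{\exp}(\theta,\Sigma_r)},\qquad
Q=-\frac1m\log\frac{F^r_{\exp}(\theta,\Sigma_r)}{F^r_{\exp}(\theta,\Sigma_m)},$$
$$\overline\pi_r=\frac1m\left\|\mathbb E_{\sigma\sim\Sigma_r}\pi_\sigma\right\|_2,\qquad
\pi_r^*=\frac1m\max_{\sigma\in\Sigma_r}\|\pi_\sigma\|_2 .$$
Both $\varrho\ge1$ and $Q$ depend on $\theta$.

**Theorem 3.** *Suppose $\|\theta\|_2\le r_\theta$ on $\Theta$. Let $n\ge d$ and $0<\eta<1$, and set $L=d\log(en/d)+\log(1/\eta)$. With probability at least $1-\eta$ over $\mathcal U$, for all $\theta\in\Theta$ and all $q$ with $2\varrho\sqrt L\le q<\sqrt n$,*
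$$F_{\log}(\theta)\le F^r_{\log}(\theta,\mathcal U)+Q-\frac1m\log\left(1-\frac q{\sqrt n}\right).\tag{1}$$
*In particular, for any constant $C\ge4$, one may take*
$$q=C\varrho\sqrt{r_\theta\max_{\sigma\in\Sigma_r}\|\pi_\sigma\|_2+d\log\frac{2en}d+\log\frac1\eta}\tag{2}$$
*whenever this is less than $\sqrt n$. In that case, on the same event and for all $0\le\beta\le1/2$,*
$$F_{\log}(\theta)\le F^r_{\log}(\theta,\mathcal U)+Q+\frac{4\varrho}{m^\beta}\sqrt{\frac{r_\theta\pi_r^*}{n}+\frac d{nm}\log\frac{2en}{d\eta}}.\tag{3}$$
*Finally, $Q=0$ if $\Sigma_r=\Sigma_m$, and in all cases*
$$Q\le r_\theta\left(\|\nabla_\theta F^r_{\log}(\theta,\Sigma_m)\|_2+\overline\pi_r\right).\tag{4}$$

(Proof: Appendix, Subsection 5.2.) Theorem 3 of [7] consists of ineq. (1) with the value (2), ineq. (3) for $\beta<1/2$ and large $m$, and ineq. (4). Its proof takes $C=16$. The version above is slightly stronger: the choice $q=2\varrho\sqrt L$ has no norm term under the root, and ineq. (3) holds for every $m$ and also at $\beta=1/2$.

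We have spelled out two provisos that are implicit in the statement of [7].

- (i) The condition $q<\sqrt n$ makes the logarithm in (1) defined. The proof in [7] assumes it for (3) as well.
- (ii) The growth function estimate in [7] presupposes $2n>d$. For $d/2\le n<d$, the value (2) exceeds $\sqrt n$, so assuming $n\ge d$ loses nothing.

Subsection 5.5 shows that neither proviso can simply be deleted.

## 3 Uniform bounds using rejection

For $\theta\in\Theta$ and $\sigma\in\Sigma_r$, normalize the loss and its mean:
$$f_\theta(\sigma)=\frac{e^{-\theta^\top\pi_\sigma}}{\ell}\in(0,1],\qquad \mu_\theta=\mathbb E_{\sigma\sim\Sigma_r}f_\theta(\sigma)=\frac1\varrho .$$
Algorithm 1 builds one tuple of signatures for each classifier, all from the same random draws. It is used only in the analysis.

> **Algorithm 1** Reject once
>
> **Input** $\lambda\in(0,1]$;
>
> Step 1: for $j\in[n]$, draw $\tau_j,\tau_j'$ uniformly in $\Sigma_r$ and $u_j$ uniformly in $(0,1)$, all independently;
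>
> Step 2: for $\theta\in\Theta$, let $J_\theta=\{j\in[n]:u_j<\lambda f_\theta(\tau_j)\}$;
>
> **Return** for each $\theta$ the tuple $\mathcal V_\theta$ whose $j$-th entry is $\tau_j'$ if $j\in J_\theta$, and $\tau_j$ otherwise.

Taking logarithms turns each test in Step 2 into an affine inequality in $\theta$. The number of distinct outputs is therefore limited by Schläfli's classical count of cells (see [3]).

**Lemma 4.** *Let $g_1,\dots,g_n$ be affine functions on $\mathbb R^d$, with $n\ge d\ge1$. As $\theta$ varies, the set $\{j:g_j(\theta)<0\}$ takes at most $(en/d)^d$ values.*

(Proof: Appendix, Subsection 5.3.) The next lemma is the only place where the supremum over classifiers is handled.

**Lemma 5.** *For every $\lambda\in(0,1]$,*
$$\mathbb E_{\mathcal U}\ \sup_{\theta\in\Theta}\ \prod_{j=1}^n\Big(1+\lambda\big(\mu_\theta-f_\theta(\sigma_j)\big)\Big)\le\left(\frac{en}d\right)^d.\tag{5}$$

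(Proof: Appendix, Subsection 5.4.) The product is the likelihood ratio of $\mathcal V_\theta$ against uniform sampling. It is large when $\mathcal U$ substantially underestimates the loss of $\theta$, so Markov's inequality rules this out for all $\theta$ at once.

## 4 Conclusion

The sampling theorem for rados follows from the law of a once-rejected draw, a count of cells and Markov's inequality. Lemma 5 uses the exponential form of the loss only to make the rejection tests affine. The same proof applies to any family of $[0,1]$-valued functions on a finite set, with $(en/d)^d$ replaced by the largest number of patterns that the family produces on $n$ threshold tests.

## 5 Appendix — Proofs

### 5.1 Proof of Lemma 2

As in [6], index each signature by the subset $I=\{i:\sigma_i=y_i\}$. Expanding the product gives
$$\prod_{i=1}^m\left(1+e^{-y_i\theta^\top x_i}\right)=\sum_{I\subseteq[m]}e^{-\theta^\top\sum_{i\in I}y_ix_i}=2^mF^r_{\exp}(\theta,\Sigma_m).$$
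Take logarithms and divide by $m$. ∎

### 5.2 Proof of Theorem 3

We use Lemma 5, which is proved below independently of this subsection, and the inequality
$$\log(1+x)\ge x-x^2\qquad(|x|<1/2).\tag{6}$$
The latter holds because the difference of the two sides vanishes at $0$ and has derivative $x(1+2x)/(1+x)$, which has the sign of $x$.

*Ineq. (1).* Let $\lambda=\sqrt{L/n}$. The condition on $q$ reads $2\lambda\varrho\le q/\sqrt n<1$. Since $\varrho\ge1$, there is nothing to prove unless $\lambda<1/2$.

By Lemma 5 and Markov's inequality, with probability at least $1-\eta$, all the products in (5) are at most $(en/d)^d/\eta=e^{n\lambda^2}$. Take logarithms and use (6) together with $|\mu_\theta-f_\theta|\le1$. For every $\theta\in\Theta$,
$$\lambda\sum_{j=1}^n\big(\mu_\theta-f_\theta(\sigma_j)\big)-n\lambda^2\le n\lambda^2,
\qquad\text{that is,}\qquad
\frac1n\sum_{j=1}^nf_\theta(\sigma_j)\ge\mu_\theta-2\lambda .$$
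Dividing by $\mu_\theta=1/\varrho$ gives
$$\frac{F^r_{\exp}(\theta,\mathcal U)}{F^r_{\exp}(\theta,\Sigma_r)}\ge1-2\lambda\varrho\ge1-\frac q{\sqrt n}.$$
This is ineq. (1), because Lemma 2 and the definition of $Q$ give
$$F_{\log}(\theta)-F^r_{\log}(\theta,\mathcal U)-Q=-\frac1m\log\frac{F^r_{\exp}(\theta,\mathcal U)}{F^r_{\exp}(\theta,\Sigma_r)}.\tag{7}$$

*Ineq. (3).* The value (2) is at least $4\varrho\sqrt L$. If it is less than $\sqrt n$, it is therefore admissible in (1), and moreover $2\lambda\varrho<1/2$. By (6), $-\log(1-z)\le2z$ for $0\le z<1/2$. So the quantity (7) is at most
$$-\frac1m\log(1-2\lambda\varrho)\le\frac{4\lambda\varrho}m=\frac{4\varrho}{\sqrt m}\sqrt{\frac L{nm}}.$$
Ineq. (3) follows from $\sqrt m\ge m^\beta$ and $L\le d\log\frac{2en}{d\eta}$.

*Ineq. (4).* Let $G=F^r_{\log}(\cdot,\Sigma_m)$ and $H=F^r_{\log}(\cdot,\Sigma_r)$. Then $Q=G(\theta)-H(\theta)$, which is $0$ if $\Sigma_r=\Sigma_m$. Both functions are convex, being of log-sum-exp form, and $G(0)=H(0)=\log2$. Hence
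$$Q=\big(G(\theta)-G(0)\big)-\big(H(\theta)-H(0)\big)\le\theta^\top\nabla G(\theta)-\theta^\top\nabla H(0).$$
Since $\nabla H(0)=-\frac1m\mathbb E_{\sigma\sim\Sigma_r}\pi_\sigma$, Cauchy–Schwarz gives (4). ∎

### 5.3 Proof of Lemma 4

Call $\{j:g_j(\theta)<0\}$ the pattern of $\theta$. Let $N(n,k)$ be the largest number of patterns of $n$ affine functions on a $k$-dimensional affine space, so that $N(0,k)=N(n,0)=1$.

For $n,k\ge1$, each pattern of $g_1,\dots,g_{n-1}$ is attained on a convex set and extends to $g_n$ in one or two ways. If it extends in two ways, then $g_n$ is nonconstant and the convex set meets the hyperplane $\{g_n=0\}$. Therefore
$$N(n,k)\le N(n-1,k)+N(n-1,k-1).$$
By induction, $N(n,k)\le t^{-k}(1+t)^n$ for every $t\in(0,1]$. Taking $k=d$ and $t=d/n$ gives $N(n,d)\le(en/d)^d$. ∎

### 5.4 Proof of Lemma 5

Since $\Sigma_r^n$ is finite, it suffices to prove (5) with $\theta$ restricted to an arbitrary finite subset of $\Theta$. All events below are then measurable.

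Run Algorithm 1. For a fixed $\theta$, the entries of $\mathcal V_\theta$ are independent. An entry equals $\sigma$ either because the first draw is $\sigma$ and is kept, or because the first draw is rejected and the second is $\sigma$. This has probability
$$\frac{1-\lambda f_\theta(\sigma)}{|\Sigma_r|}+\frac{\lambda\mu_\theta}{|\Sigma_r|}.$$
So the product in (5), evaluated at a tuple $v\in\Sigma_r^n$, equals $|\Sigma_r|^n\,\mathbb P[\mathcal V_\theta=v]$. The left-hand side of (5) is thus
$$\sum_{v\in\Sigma_r^n}\sup_\theta\mathbb P[\mathcal V_\theta=v]\ \le\ \sum_{v\in\Sigma_r^n}\mathbb P[\exists\theta:\mathcal V_\theta=v]\ =\ \mathbb E\big[\text{number of distinct tuples }\mathcal V_\theta\big].$$
Once the draws of Step 1 are fixed, $\mathcal V_\theta$ is determined by
$$J_\theta=\left\{j:\theta^\top\pi_{\tau_j}+\log(\ell u_j/\lambda)<0\right\},$$
which takes at most $(en/d)^d$ values by Lemma 4. ∎

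### 5.5 On provisos (i) and (ii)

This subsection is not needed for the proof. Let $n=1$, let every $x_i$ be the first basis vector $e_1$, and let every $y_i$ be $1$. Take $\Theta=\{e_1\}$, $r_\theta=2$ and $\Sigma_r=\{y,-y\}$, where $y$ is the label vector. Then $\varrho\le2$ and $\pi_r^*=1$. With probability $1/2$ we draw $\sigma_1=y$, and the quantity (7) equals
$$\frac1m\log\frac{e^m+1}2\ge\frac12 .$$

For (i), take $d=1$, $\eta=1/4$ and $\beta>0$. The last term of (3) tends to $0$ as $m\to\infty$. So without the condition $q<\sqrt n$, ineq. (3) fails whatever its constant.

For (ii), take $m=1$ and $d=10$. The radicand in (2) is $2+10\log(e/5)+\log(1/\eta)$, which vanishes at some $\eta<1/2$. There $q=0$, and ineq. (1) fails with probability $1/2>\eta$.
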